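# ALEXANDER DUALITY OF NONLINEAR PROGRAMS WITH A NONSINGULAR LAGRANGIAN HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how a twice continuously differentiable nonlinear program and its Wolfe dual are related near a Karush-Kuhn-Tucker point that has a unique multiplier and a nonsingular Lagrangian Hessian with $k$ negative eigenvalues. The other primal feasible points that are no worse, and the dual feasible points that are better, are locally homotopy equivalent to complementary subsets of $R^k\setminus\{0\}$. Every relatively closed subset and its complement arise in this way. For quadratic programs with a nonempty bounded feasible set, a corresponding result holds globally at every level, even if the Hessian is singular.

For nonlinear programs whose Lagrangians satisfy a properness condition and each have a single stationary point, which is nondegenerate, we obtain a global duality in homology. If the feasible set is also nonempty and bounded, the primal minimum is the level at which the dual superlevel set acquires reduced homology in dimension $k-1$. The underlying linear algebra result is an inertia theorem for a nonsingular symmetric matrix on a closed convex cone and its inverse on the polar cone.

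AMS (MOS) Subject Classifications: 90C30, 90C46, 15A63, 55M05

Key Words: Nonlinear programming, Wolfe dual, inertia, Alexander duality

## 1. Introduction

This paper concerns the nonlinear program

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\ h(x)=0,$$

together with its Wolfe dual [19]

$$\text{(D)}\qquad \text{maximize } L(x,\lambda)\quad\text{subject to}\quad \nabla_xL(x,\lambda)=0,\ \lambda\in\Lambda .$$

Here $f:R^n\to R$ and $G:=(g,h):R^n\to R^{m+q}$ are twice continuously differentiable, $\Lambda:=R^m_+\times R^q$, and $L(x,\lambda):=f(x)+\lambda^TG(x)$.

Fujiwara, Han and Mangasarian [11] showed that a Karush-Kuhn-Tucker point solves both problems locally, in essence, when $\nabla_{xx}L$ is positive definite. We ask what takes the place of duality when $\nabla_{xx}L$ is nonsingular but has $k>0$ negative eigenvalues. The dual values are then no longer lower bounds for (P). Nevertheless, under the hypotheses below, the two problems divide a copy of $R^k$ between them. For $k=0$ this space is a point, which belongs to exactly one side, and that is the usual theorem of the alternative.

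In Section 2 we treat quadratic forms. For a nonsingular Hessian, the directions that violate primal second order sufficiency and those that violate dual second order necessity are, up to homotopy, complementary in the sphere $S^{k-1}$ (Theorem 2.2). A global version holds for quadratic programs with a nonempty bounded feasible set (Theorem 2.3).

In Section 3 we prove the main local result (Theorem 3.2). It assumes a nonsingular Hessian and the constraint qualification of [11]. It does not assume strict complementarity, isolatedness or any second order optimality condition. For analytic data it gives necessary and sufficient conditions for strict local optimality in (P), and for local optimality in (D), each in terms of the other problem (Corollary 3.3). Theorem 3.4 shows that the description cannot be sharpened.

In Section 4 we prove a global homological duality under the nonsingularity, properness and uniqueness assumptions (4.1) (Theorem 4.3). For a nonempty bounded feasible set it recovers the minimum of (P) from (D) without a gap (Corollary 4.4).

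The closest results in nonlinear programming are the inertia theorem of Han and Fujiwara [13], which concerns subspaces, and the theorem of Han and Mangasarian [14], which allows cones and decides whether $k=0$. Topological conditions for exactness of the ordinary Lagrangian dual are given in [6].

The closest topological work is that of Agrachev and Lerario [2]. They compute the mod 2 homology of a system of homogeneous quadratic inequalities by a spectral sequence on the multipliers, which is used in [4] to certify infeasibility. Agrachev [1] proposes a general program of describing solution sets through Lagrangians, and Schecter and Xu [17] develop Morse homology for one equality constraint. Section 4 borrows from [1,2] the device of projecting a superlevel set of $L$ in two ways. To our knowledge, the complementary homotopy types of Sections 2 and 3 and the duality for the nonlinear Wolfe dual in Section 4 are new.

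Our notation is as follows. The feasible sets of (P) and (D) are $X$ and $Y$, and

$$P_\gamma:=\{x\in X\mid f(x)\le\gamma\},\qquad D_\gamma:=\{(x,\lambda)\in Y\mid L(x,\lambda)>\gamma\}.$$

The index of a symmetric matrix is its number of negative eigenvalues, and its negative eigenspace is the span of the corresponding eigenvectors. Homotopy equivalence is written $\simeq$. Coefficients are integers, $\tilde H_j$ is reduced singular homology, and $H^i_c$ is Čech cohomology with compact supports. We set $S^{-1}=\emptyset$ and $\tilde H_{-1}(\emptyset)=\mathbb Z$. We use Alexander duality in the following form [5]: for a closed subset $C$ of an oriented $r$-manifold $M$, naturally in $C$,

$$(1.1)\qquad H_j(M,M\setminus C)\cong H_c^{r-j}(C).$$

## 2. Inertia theorem for a cone and its polar, and level sets of quadratic programs

We begin with a standard fact. The idea of applying such a fact to both projections of one relation goes back to Dowker [9].

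**Lemma 2.1** (Projection along convex sections) Let $S$ and $C$ be subsets of Euclidean spaces, with $C$ convex. Let $W\subset S\times C$ have convex sections $\{c\mid (s,c)\in W\}$. If the projection of $W$ onto its image in $S$ has a continuous right inverse, then it is a homotopy equivalence. Such an inverse exists if $W$ is relatively open.

**Proof** Segments within the sections deform $W$ onto the image of the right inverse. If $W$ is open, there are local right inverses with constant second component, and a partition of unity combines them. $\square$

**Theorem 2.2** (Inertia theorem for cones) Let $A$ be a nonsingular symmetric matrix of index $k$. Let $K$ be a closed convex cone with polar $K^\circ$. Then there is a closed set $Z\subset S^{k-1}$ such that

$$\{x\in K\mid x\ne0,\ x^TAx\le0\}\simeq Z,\qquad \{y\in K^\circ\mid y^TA^{-1}y<0\}\simeq S^{k-1}\setminus Z .$$

**Proof** After a substitution $x=Tx'$, $y'=T^Ty$, we may assume that $A=A^{-1}=I-2\pi$, where $\pi$ is the orthogonal projection onto a $k$-dimensional subspace $E$. For $a\in E$ put

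$$Q(x,a):=|x-a|^2-\tfrac12|a|^2=x^TAx+\tfrac12|a-2\pi x|^2 .$$

This function is convex in each variable separately. It is minimized over $a$ at $2\pi x$, and over $x\in K$ at the point of $K$ nearest to $a$. Both minimizers are continuous functions of the other variable.

Let $W$ consist of the pairs $(x,a)\ne(0,0)$ in $K\times E$ with $Q(x,a)\le0$. Since $Q(x,0)=|x|^2$ and $Q(0,a)=\frac12|a|^2$, neither component of such a pair vanishes. Lemma 2.1, applied to both projections of $W$, gives

$$\{x\in K\mid x\neq 0,\ x^TAx\le0\}\simeq\{a\in E\mid a\ne0,\ \operatorname{dist}(a,K)^2\le\tfrac12|a|^2\}.$$

The same argument with $K^\circ$ and the inequality $Q<0$ gives

$$\{y\in K^\circ\mid y^TA^{-1}y<0\}\simeq\{a\in E\mid \operatorname{dist}(a,K^\circ)^2<\tfrac12|a|^2\}.$$

By Moreau's decomposition [16], $\operatorname{dist}(a,K)^2+\operatorname{dist}(a,K^\circ)^2=|a|^2$. The two sets on the right are therefore complementary cones in $E\setminus\{0\}$. Let $Z$ be the intersection of the first with the unit sphere. $\square$

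If both sets are empty, then $k=0$. This is the positive definiteness criterion for symmetric matrices of [11, Theorem 3.5] and [14]. If $K$ is a subspace on which $A$ is nondegenerate of index $j$, the two sets have the homotopy types of $S^{j-1}$ and $S^{k-j-1}$, which is the inertia formula of [13]. The case in which both forms are nonnegative on their cones also falls under Simons's theory of $q$-positive sets (see [12]).

We next extend Dorn's duality theorem [8] to nonconvex objectives.

**Theorem 2.3** (Complementary level sets of a quadratic program and its dual) Let $f$ be quadratic, with a possibly singular Hessian $A$ of index $k$. Let $G$ be affine, and let $X$ be nonempty and bounded. Let $\pi$ be the orthogonal projection onto the negative eigenspace $E\cong R^k$ of $A$. Then for every $\gamma$,

$$P_\gamma\simeq\pi(P_\gamma),\qquad D_\gamma\simeq E\setminus\pi(P_\gamma).$$

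**Proof** The function $f$ is convex on each slice $\{x\mid \pi x=a\}$. Hence $P_\gamma\to\pi(P_\gamma)$ is a surjection with convex fibers between compact semialgebraic sets, which are triangulable. By Smale's theorem [18] and Whitehead's theorem, a continuous surjection of compact polyhedra with contractible, locally contractible fibers is a homotopy equivalence. This proves the first assertion.

Write $L(x,\lambda)=\frac12x^TAx+\ell(\lambda)^Tx+\ell_0(\lambda)$ with $\ell$ and $\ell_0$ affine, and let

$$\Lambda':=\{\lambda\in\Lambda\mid\ell(\lambda)\perp\ker A\}.$$

This convex set is nonempty, because it contains a multiplier of a minimizer of (P). The set $Y$ is homeomorphic to $\Lambda'\times\ker A$, and on $Y$ the value of $L$ is a function $d(\lambda)$ of $\lambda$ alone. For $\lambda\in\Lambda'$ define

$$e(a,\lambda):=\min_{\pi x=a}L(x,\lambda)=\tfrac12a^TAa+\ell(\lambda)^Ta+r(\lambda),$$

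where $r$ is quadratic. Then $e$ is concave in each variable separately, and $\max_a e(a,\lambda)=d(\lambda)$. Moreover,

$$\sup_{\lambda\in\Lambda'}e(a,\lambda)=\inf\{f(x)\mid x\in X,\ \pi x=a\}.$$

When the slice meets $X$, this is duality for a convex quadratic program, and the infimum is attained. Otherwise Farkas' lemma gives $\mu\in\Lambda$ for which $\mu^TG$ is a positive constant on the slice, so that $e(a,\lambda+t\mu)\to\infty$ as $t\to\infty$.

Thus the relatively open set $\{e>\gamma\}\subset E\times\Lambda'$ has the projections $E\setminus\pi(P_\gamma)$ and $\{\lambda\in\Lambda'\mid d(\lambda)>\gamma\}\simeq D_\gamma$. Lemma 2.1 applies to both. $\square$

## 3. Complementarity of the local primal descent set and the local dual ascent set

Let $(\bar x,\bar\lambda)$ be a Karush-Kuhn-Tucker pair, that is, $\bar x\in X$, $(\bar x,\bar\lambda)\in Y$ and $\bar\lambda^TG(\bar x)=0$. We compare the sets

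$$\mathcal P:=P_{f(\bar x)}\setminus\{\bar x\},\qquad \mathcal D:=D_{f(\bar x)} .$$

The first is empty near $\bar x$ exactly when $\bar x$ is a strict local solution of (P). The second is empty near $(\bar x,\bar\lambda)$ exactly when that pair is a local solution of (D). Second derivatives do not determine these sets, so Theorem 2.2 does not suffice to compare them.

**Definition 3.1** Let $S$ and $T$ be subsets of Euclidean spaces with base points $\bar s$ and $\bar t$, which need not belong to them. A *local map* is a continuous map into $T$, defined on the part of $S$ near $\bar s$, that tends to $\bar t$ as $s\to\bar s$. A *local homotopy* is a homotopy of such maps on a common domain for which this convergence is uniform. The sets are *locally homotopy equivalent* if there are local maps in both directions whose composites are locally homotopic to the identities.

We shall assume that $\bar\lambda$ is the only multiplier at $\bar x$. By a theorem of Kyparisis [15], this is equivalent to the constraint qualification (2.10) of [11]. The proof convexifies the Lagrangian by a proximal term, an idea found in Bertsekas [3], but does so only in the negative directions.

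**Theorem 3.2** (Local complementarity of the primal and dual problems) Let $(\bar x,\bar\lambda)$ be a Karush-Kuhn-Tucker pair, let $\bar\lambda$ be the only multiplier at $\bar x$, and let $A:=\nabla_{xx}L(\bar x,\bar\lambda)$ be nonsingular of index $k$. Then there is a closed set $Z\subset R^k$ containing $0$ such that

(a) $\mathcal P$ at $\bar x$ is locally homotopy equivalent to $Z\setminus\{0\}$ at $0$;

(b) $\mathcal D$ at $(\bar x,\bar\lambda)$ is locally homotopy equivalent to $R^k\setminus Z$ at $0$.

**Proof** Assume that $\bar x=0$ and $f(0)=0$. Let $\pi$ be the orthogonal projection onto the negative eigenspace $E\cong R^k$ of $A$.

*Construction of $Z$.* Choose $\rho>0$ so that $A+\rho\pi$ is positive definite. Choose $\sigma>0$, a closed ball $U$ about $0$, and the intersection $V$ of $\Lambda$ with a closed ball about $\bar\lambda$, so that

$$(3.1)\qquad \nabla_{xx}L+\rho\pi\succeq2\sigma I\quad\text{on }U\times V .$$

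For $a\in E$ and $\lambda\in V$ define

$$\Phi(x,a,\lambda):=L(x,\lambda)+\tfrac\rho2|\pi x-a|^2,\qquad e(a,\lambda):=\min_{x\in U}\Phi(x,a,\lambda).$$

As a minimum of affine functions, $e$ is concave in $\lambda$. By (3.1) and the implicit function theorem, for $(a,\lambda)$ near $(0,\bar\lambda)$ the minimizer $\xi(a,\lambda)$ is unique, interior to $U$ and continuously differentiable. Hence

$$\nabla_\lambda e=G(\xi),\qquad\nabla_ae=\rho(a-\pi\xi).$$

The matrix $\nabla_{aa}e(0,\bar\lambda)$ is the restriction of $\rho I-\rho^2(A+\rho\pi)^{-1}$ to $E$. Its eigenvalues are $\rho\nu/(\rho+\nu)<0$, where $\nu$ runs over the negative eigenvalues of $A$. We may therefore shrink $V$ and choose a closed ball $B\subset E$ about $0$ so that these formulas hold, and $e$ is concave in $a$, on $B\times V$.

Since $A$ is nonsingular, the points of $Y$ near $(0,\bar\lambda)$ form a continuous graph $(x(\lambda),\lambda)$ over a neighborhood of $\bar\lambda$ in $\Lambda$. Put $d(\lambda):=L(x(\lambda),\lambda)$ and $\alpha(\lambda):=\pi x(\lambda)$. Shrink $V$ again so that $x(\lambda)\in U$ and $\alpha(\lambda)\in B$ for $\lambda\in V$. At $a=\alpha(\lambda)$ we have $\xi=x(\lambda)$ and $\nabla_ae=0$. Thus

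$$(3.2)\qquad d(\lambda)=e(\alpha(\lambda),\lambda)=\max_{a\in B}e(a,\lambda).$$

Define

$$\psi(a):=\max_{\lambda\in V}e(a,\lambda),\qquad Z:=\{a\in B\mid\psi(a)\le0\},$$

and for each $a$ choose a maximizer $\lambda_a$. We have $e(0,\lambda)\le L(0,\lambda)\le0$, with equality throughout exactly when $\lambda$ is a multiplier at $0$. So $\psi(0)=0$, and $\bar\lambda$ is the only maximizer for $a=0$. By compactness, $\lambda_a\to\bar\lambda$ as $a\to0$.

*Proof of (b).* Identify $\mathcal D$ locally with $\{\lambda\in V\mid d(\lambda)>0\}$. By (3.2), $\alpha$ is a local map from this set to $B\setminus Z$.

For each $a\in B\setminus Z$ choose a relatively open neighborhood in $B$, within distance $|a|/2$ of $a$, on which $e(\cdot,\lambda_a)>0$. Let $\{\theta_a\}$ be a subordinate partition of unity on $B\setminus Z$, and put

$$\beta(b):=\sum_a\theta_a(b)\lambda_a .$$

Concavity in $\lambda$ gives $e(b,\beta(b))>0$, so $d(\beta(b))>0$. If $\theta_a(b)\neq0$ then $|a|\le2|b|$, so $\beta(b)\to\bar\lambda$ as $b\to0$. Thus $\beta$ is a local map in the opposite direction.

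The concave function $e(\alpha(\lambda),\cdot)$ is positive at $\lambda$ and at $\beta(\alpha(\lambda))$. By (3.2), $d>0$ on the segment joining them. Likewise $e(\cdot,\beta(b))$ is concave and is positive at $b$ and at $\alpha(\beta(b))$, so $\psi>0$ on the segment joining them. These segments give the required local homotopies.

*Proof of (a).* For $y\in X\cap U$ we have $f(y)\ge L(y,\bar\lambda)$. Hence (3.1) gives

$$(3.3)\qquad f(y)+\tfrac\rho2|\pi y|^2\ge\sigma|y|^2 .$$

For small $a$, the point $\lambda_a$ is a local maximizer of $e(a,\cdot)$ on $\Lambda$. Since $\nabla_\lambda e=G(\xi)$, the point $\eta(a):=\xi(a,\lambda_a)$ lies in $X$ and satisfies $\lambda_a^TG(\eta(a))=0$. For $y\in X\cap U$ it follows that

$$(3.4)\qquad f(y)+\tfrac\rho2|\pi y-a|^2\ \ge\ \Phi(y,a,\lambda_a)\ \ge\ \psi(a),$$

with equality throughout exactly at $y=\eta(a)$. As a unique minimizer over a fixed compact set, $\eta$ is continuous, and $\eta(0)=0$.

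By (3.3) and (3.4), $\pi$ is a local map from $\mathcal P$ to $Z\setminus\{0\}$. For small $a\in Z\setminus\{0\}$ and $t\in[0,1]$, put $a_t:=(1-t)a+t\pi\eta(a)$. Then (3.4) gives

$$\psi(a_t)\le f(\eta(a))+\tfrac\rho2(1-t)^2|\pi\eta(a)-a|^2\le\psi(a)\le0 .$$

If $a_t=0$, all these inequalities are equalities. Then $t=0$ or $\pi\eta(a)=a$, and in either case $a=a_t=0$, a contradiction. Hence $a_t\in Z\setminus\{0\}$. Taking $t=1$ shows also that $\eta(a)\in\mathcal P$. So $\eta$ is a local map to $\mathcal P$, and $\pi\eta$ is locally homotopic to the identity.

It remains to join $\eta\pi$ to the identity inside $\mathcal P$, where segments are not available. For $x\in X\cap U$ and $\tau\ge0$ consider

$$(3.5)\qquad \underset{y\in X\cap U}{\text{minimize}}\quad f(y)+\tfrac\rho2|\pi(y-x)|^2+\tfrac\tau2|y-x|^2 .$$

Let $C$ be a Lipschitz constant of $f$ on $U$. Comparison with the feasible point $x$ shows that every solution $y$ satisfies

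$$(3.6)\qquad f(y)+\tfrac\rho2|\pi(y-x)|^2\le f(x),\qquad \tau|y-x|\le2C .$$

By (3.3) and (3.6), the solutions tend to $0$ as $x\to0$, uniformly in $\tau$.

We claim that for $x$ near $0$ the solution is unique for all $\tau\geq 0$. Otherwise there are $x_j\to0$ and $\tau_j\ge0$ with solutions $y_j$ that are not unique. For large $j$ the point $y_j$ is interior to $U$. By (3.6), the gradients $w_j$ of the objectives of (3.5) at $y_j$ are bounded.

No nonzero $\mu\in\Lambda$ satisfies both $\nabla(\mu^TG)(0)=0$ and $\mu^TG(0)=0$, since $\bar\lambda+\mu$ would be a second multiplier. Therefore, in the normalized Fritz John conditions at $y_j$, the coefficient of $w_j$ stays away from zero for large $j$. So (3.5) has bounded Karush-Kuhn-Tucker multipliers $\lambda_j$ at $y_j$. The Hessian of its Lagrangian is

$$\nabla_{xx}L(\cdot,\lambda_j)+\rho\pi+\tau_jI .$$

Pass to a subsequence on which $\tau_j\to\infty$ or $\tau_j$ is bounded. In the first case this Hessian is eventually positive definite on $U$. In the second case $w_j\to\nabla f(0)$, so every limit point of $\lambda_j$ is a multiplier at $0$. Then $\lambda_j\to\bar\lambda$, and the Hessian is eventually positive definite on $U$ by (3.1). In both cases $y_j$ is the only minimizer of the Lagrangian on $U$, and hence the only solution of (3.5). This contradiction proves the claim.

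The solution $y(x,\tau)$ is thus continuous, and $y(x,0)=\eta(\pi x)$. By (3.6) it extends continuously to $\tau=\infty$ with value $x$. If $x\in\mathcal P$, then (3.6) gives $f(y(x,\tau))\le0$. Also $y(x,\tau)\ne0$, since otherwise (3.6) would give $\pi x=0$ and (3.3) would give $x=0$. Hence $y(x,\tau)$, $0\le\tau\le\infty$, is the required local homotopy in $\mathcal P$. $\square$

For analytic data the theorem becomes a statement about ordinary homotopy types. The *link* $\operatorname{lk}S$ of a subanalytic set $S$ at a point is its intersection with a sufficiently small sphere about that point. The link is triangulable, and the part of $S$ in a small punctured ball is homeomorphic to $\operatorname{lk}S\times(0,\epsilon]$, with the radius as second coordinate [10].

**Corollary 3.3** (Local optimality of each problem in terms of the other) In addition to the hypotheses of Theorem 3.2, let $f$ and $G$ be analytic near $\bar x$. Then $\operatorname{lk}\mathcal P$ and $\operatorname{lk}\mathcal D$ are homotopy equivalent to complementary subsets of $S^{k-1}$, and

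$$\tilde H^i(\operatorname{lk}\mathcal P)\cong\tilde H_{k-2-i}(\operatorname{lk}\mathcal D)\quad\text{for all }i .$$

In particular:

(a) $\bar x$ is a strict local solution of (P) if and only if $\operatorname{lk}\mathcal D\simeq S^{k-1}$;

(b) $(\bar x,\bar\lambda)$ is a local solution of (D) if and only if $\operatorname{lk}\mathcal P\simeq S^{k-1}$.

**Proof** The sets $\mathcal P$ and $\mathcal D$ are semianalytic near their base points. Take $U$ inside the region of analyticity. By (3.4), $Z$ agrees near $0$ with a projection of a compact semianalytic set, so it is subanalytic there. By the product structure just described, local homotopy equivalences induce homotopy equivalences of links. The isomorphism is Alexander duality in $S^{k-1}$. In (a) and (b), necessity follows from complementarity, and sufficiency follows by taking $i=-1$ and $i=k-1$ respectively. $\square$

There is no further restriction on the two local homotopy types in Theorem 3.2. The following construction perturbs the bilinear example given after Theorem 3.6 of [11].

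**Theorem 3.4** (Realization of all complementary pairs) Let $Z\subset R^k$ be closed and contain $0$. Then there is a $C^\infty$ program satisfying the hypotheses of Theorem 3.2, with index $k$, for which $\mathcal P$ and $\mathcal D$ are homeomorphic to $Z\setminus\{0\}$ and $R^k\setminus Z$, with base points corresponding.

**Proof** Choose a $C^\infty$ function $\varphi\ge0$ with zero set $Z$. For $a,b\in R^k$ consider

$$\text{minimize }\varphi(a)+a^Tb\quad\text{subject to}\quad b=0 .$$

The origin is a Karush-Kuhn-Tucker point with the unique multiplier $0$. The Hessian $\begin{bmatrix}\nabla^2\varphi&I\\I&0\end{bmatrix}$ is nonsingular of index $k$. The dual constraints are $\lambda=-a$ and $b=-\nabla\varphi(a)$. Both feasible sets are thus parametrized by $a$, and both objectives equal $\varphi(a)$. $\square$

**Remark 3.5** Uniqueness of the multiplier cannot be dropped from Theorem 3.2. For the problem of minimizing $-x^2$ subject to $x^2\le0$, with $\bar\lambda=0$, we have $k=1$, but both $\mathcal P$ and $\mathcal D$ are locally empty.

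Without nonsingularity the two problems are unrelated. Let $\varphi(z)$ be any polynomial with $\varphi(0)=0$ and an isolated stationary point at $0$. Let $\chi(y)=\sum_{j\ge2}\chi_j(y)$ be any polynomial with $\chi_j$ homogeneous of degree $j$, and put $F:=\sum_j\chi_j/(1-j)$, so that $F-y^T\nabla F=\chi$. Minimizing $\varphi(z)+F(y)$ subject to $y=0$ amounts to minimizing $\varphi$, while the dual amounts locally to maximizing $\chi$. For $\varphi=z^2$ and $\chi=y^3$ the links are the empty set and a point, which are not complementary in any sphere.

## 4. Global duality and characterization of the primal minimum by the dual problem

In this section we assume the following.

$$(4.1)\quad\begin{array}{ll}\text{(a)}&\nabla_{xx}L\text{ is nonsingular at every point of }Y.\\ \text{(b)}&\text{If }\lambda_j\in\Lambda\text{ is bounded and }\nabla_xL(x_j,\lambda_j)\to0,\text{ then }x_j\text{ is bounded.}\\ \text{(c)}&f\text{ has exactly one stationary point in }R^n.\end{array}$$

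By (a) and (b), the projection $Y\to\Lambda$ is a proper local homeomorphism, and hence a covering. By (c) it has one sheet. So $Y$ is a continuous graph $(x(\lambda),\lambda)$ over $\Lambda$, and the Hessian has a constant index $k$ on it. We put $p:=n-k$ and $d(\lambda):=L(x(\lambda),\lambda)$.

Assumption (4.1) holds, for example, when the constraints are affine and $\nabla f$ is a diffeomorphism of $R^n$. Also, any inequality constrained program whose Hessians are bounded in norm by $\rho>0$ can be rewritten to satisfy it, with $k$ equal to the original number of variables. To do so, add $\rho(|x|^2-|x'|^2)$ to $f$ and to each $g_i$, and impose $x=x'$. The Lagrangian is then a strongly convex function of $x$ plus a strongly concave function of $x'$.

Under (4.1) there need not be a fixed subspace on which all the Lagrangians are concave, and we prove duality only in homology. An inclusion is called a *homology equivalence* if it induces isomorphisms in homology. We need two lemmas.

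**Lemma 4.1** (Superlevel sets of one Lagrangian) Let $F:R^n\to R$ be twice continuously differentiable, with $F(0)=0$ and with $0$ as its only stationary point. Suppose that $z_j$ is bounded whenever $\nabla F(z_j)\to0$. Let $A:=\nabla^2F(0)$ be nonsingular, with negative eigenspace $E$ of dimension $n-p$, and put

$$O:=\{z\mid z^T\nabla^2F(tz)z>0\text{ for all }t\in[0,1]\}.$$

Then the following inclusions are homology equivalences:

$$\{F>s\}\subset R^n\ \ (s<0),\qquad\{F>s\}\subset\{F>0\}\ \ (s\ge0),\qquad O\subset R^n\setminus E,\qquad O\subset\{F>0\}.$$

**Proof** An inclusion $S\subset S'$ is a homology equivalence if some semiflow on $S'$ preserves $S$ and carries each compact set into $S$ in finite time. Consider the flow of $\nabla F/(1+|\nabla F|)$. Outside any neighborhood of $0$, it increases $F$ at a rate bounded away from zero. This settles the first two inclusions. With $M:=\{F\ge0\}$, it also settles $\{F\ge-1\}\subset R^n$ and $\{F>0\}\subset M\setminus\{0\}$.

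The semiflow $z\mapsto \exp(-t)z$ shows that $O\subset\{z\mid z^TAz>0\}$ is a homology equivalence. Let $N$ be a small closed ball about $0$, and let $\Delta$ be its intersection with the positive eigenspace of $A$. The set $\Delta\setminus\{0\}$ is a deformation retract of both $\{z\mid z^TAz>0\}$ and $R^n\setminus E$. Hence $\Delta\setminus\{0\}\subset O\subset R^n\setminus E$ are homology equivalences.

The last inclusion holds by Taylor's formula. Since $-F$ satisfies the Palais-Smale condition, two standard results apply [7, Chapter I, Theorems 3.2 and 4.1]. First, $M$ is a deformation retract of $\{F\ge-1\}$, and so is acyclic. Second, $H_j(M,M\setminus\{0\})$ is $\mathbb Z$ for $j=p$ and zero otherwise. Since $F<0$ on $(N\cap E)\setminus\{0\}$, we have inclusions

$$(\Delta,\Delta\setminus\{0\})\subset(M\cap N,(M\cap N)\setminus\{0\})\subset(R^n,R^n\setminus E).$$

Their composite induces an isomorphism. By excision, each of the three pairs has homology $\mathbb Z$ in degree $p$ only. So the first inclusion also induces an isomorphism, and $\Delta\setminus\{0\}\subset M\setminus\{0\}$ is a homology equivalence. Combining this with the equivalences already found proves the assertion for $O\subset\{F>0\}$. $\square$

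**Lemma 4.2** (Comparison by sections) Let $W\subset W'$ be open subsets of $R^n\times R^r$. If the inclusion of their sections over every point of $R^r$ is a homology equivalence, then so is $W\subset W'$.

**Proof** Let $C:=W'\setminus W$. By (1.1), every section of $C$ has $H^*_c=0$. These groups are the stalks of the coefficient sheaves in the Leray spectral sequence with compact supports of $C\to R^r$ [5]. Hence $H_c^*(C)=0$, and (1.1) gives $H_*(W',W)=0$. $\square$

**Theorem 4.3** (Alexander duality of the primal and dual problems) Under (4.1) there are isomorphisms

$$H^i_c(P_\gamma)\cong\tilde H_{k-1-i}(D_\gamma)\qquad\text{for all }i\text{ and }\gamma .$$

For $\gamma<\gamma'$ they commute with the maps induced by $P_\gamma\subset P_{\gamma'}$ and $D_{\gamma'}\subset D_\gamma$.

**Proof** Let $\Lambda_0$ be the interior of $\Lambda$, and let $\Omega:=\{\lambda\in\Lambda_0\mid d(\lambda)>\gamma\}$. The set $D_\gamma$ is a topological manifold with boundary whose interior is identified with $\Omega$, so $\Omega\simeq D_\gamma$.

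Lemma 4.1 applies to $F(z):=L(x(\lambda)+z,\lambda)-d(\lambda)$. Denote the corresponding sets by $O_\lambda$ and $E_\lambda$, and define open subsets of $R^n\times\Lambda_0$ by

$$\begin{aligned}W_1&:=\{L(x,\lambda)>\gamma\},\\ W_2&:=\{L(x,\lambda)>d(\lambda)\}\cup(R^n\times\Omega),\\ W_3&:=\{x-x(\lambda)\in O_\lambda\}\cup(R^n\times\Omega),\\ W_4&:=\{x-x(\lambda)\notin E_\lambda\}\cup(R^n\times\Omega).\end{aligned}$$

Then $W_1\subset W_2\supset W_3\subset W_4$. On each section these inclusions are homology equivalences, by Lemma 4.1 with $s=\gamma-d(\lambda)$. By Lemma 4.2, so are the inclusions themselves.

The spaces $E_\lambda$ and their orthogonal complements form vector bundles over the convex set $\Lambda_0$, and these bundles are trivial. So the pair $(R^n\times\Lambda_0,W_4)$ is homeomorphic to $R^k\times(R^p,R^p\setminus\{0\})\times(\Lambda_0,\Omega)$, by a map independent of $\gamma$. The Künneth formula gives

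$$H_j(R^n\times\Lambda_0,W_1)\cong H_{j-p}(\Lambda_0,\Omega)\cong\tilde H_{j-p-1}(D_\gamma).$$

On the other hand, $\sup_{\lambda\in\Lambda_0}L(x,\lambda)$ equals $f(x)$ on $X$ and $+\infty$ elsewhere. Thus $W_1$ projects onto $R^n\setminus P_\gamma$ with convex sections. Lemma 2.1 and (1.1) give

$$H_j(R^n\times\Lambda_0,W_1)\cong H_j(R^n,R^n\setminus P_\gamma)\cong H_c^{n-j}(P_\gamma).$$

Now take $j=n-i$. Every map used commutes with the inclusions obtained by changing $\gamma$. $\square$

No constraint qualification was used. We can now state what the Wolfe dual says about the optimal value.

**Corollary 4.4** (Strong duality with an indefinite Hessian) Let (4.1) hold, let $X$ be nonempty and bounded, and let $f^*$ be the minimum of (P).

(a) $D_\gamma$ is acyclic for $\gamma<f^*$, while $\tilde H_{k-1}(D_\gamma)\ne0$ for every $\gamma\ge f^*$.

(b) If $P_\gamma$ has finitely many components, their number is the rank of $\tilde H_{k-1}(D_\gamma)$.

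(c) Fix any $\gamma_0\ge f^*$, and let $\zeta$ be a reduced $(k-1)$-cycle in $D_{\gamma_0}$ corresponding to the constant function $1$ on $P_{\gamma_0}$. Then

$$f^*=\sup_{\partial w=\zeta}\ \min_{(x,\lambda)\in|w|}L(x,\lambda),$$

where $w$ ranges over the singular $k$-chains in $Y$ and $|w|$ is the support of $w$.

**Proof** Since $P_\gamma$ is compact, $H^0_c(P_\gamma)$ is the group of locally constant integer functions on it. This gives (a) and (b). For $\gamma\le\gamma_0$, the last assertion of Theorem 4.3 shows that $\zeta$ bounds in $D_\gamma$ exactly when $1$ restricts to zero on $P_\gamma$. That happens exactly when $\gamma<f^*$, which proves (c). $\square$

By (1.1), parts (a) and (b) also hold for every quadratic program covered by Theorem 2.3. For $k=0$, part (c) is Wolfe's equality $f^*=\sup_YL$. For $k=1$ it is a mountain pass formula, as in the example

$$\text{minimize }-x^2\quad\text{subject to}\quad x-2\le0,\ \ -x-1\le0 .$$

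Here $d(\lambda)=\frac14(\lambda_1-\lambda_2)^2-2\lambda_1-\lambda_2$ is unbounded above on $R^2_+$. Nevertheless $D_\gamma$ is connected for $\gamma<-4$ and first becomes disconnected at $\gamma=-4$, the primal minimum. A third component appears at $\gamma=-1$, the value of the other primal local minimum. One component disappears at $\gamma=0$, where the two components of $P_\gamma$ merge.
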